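# Exact and Approximate Semidefinite Programs for Guaranteed Cost Control under Real Structured Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when state-feedback guaranteed cost control of a discrete-time linear system can be posed as a semidefinite program (SDP) without conservatism. The uncertainty consists of real, norm-bounded, possibly repeated rectangular blocks. The SDP must return the optimal quadratic guaranteed cost for every initial covariance, which enters through its objective.

Such an SDP exists for all well-posed plants with a given structure if and only if, apart from non-repeated scalars, the structure is one of the following: at most one non-repeated block, two non-repeated blocks with two entries each, one repeated scalar, or one twice-repeated block of size at most $2\times2$.

We also prove a lower bound for approximate SDPs. For one fixed plant with two $30\times30$ blocks, every such SDP with error $\varepsilon$ has size at least $c\,\varepsilon^{-1/448}$, which is exponential in the number of correct digits.

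## 1. Introduction

Guaranteed cost control extends the Linear Quadratic Regulator to uncertain systems by minimizing a quadratic upper bound on the cost (Xie and Soh, 1993; Petersen et al., 1998). For a single norm-bounded block, the lemma of Petersen (1987) removes the uncertainty without loss, and the optimal controller follows from a Linear Matrix Inequality (LMI).

Massera, Terra and Wolf (2018) posed this problem for any number of real, rectangular, repeated blocks. Using the generalized S-Procedure of Iwasaki et al. (2000), they stated that a scaled LMI is necessary and sufficient for state feedback. Their condition is sufficient, but it is not necessary (see Section 5.1). This agrees with the known conservatism of scalings (Packard and Doyle, 1990). It leaves open whether some other LMI attains their goal.

Several studies bear on this question. NP-hardness results (Nemirovskii, 1993) concern a growing number of blocks and do not exclude exact LMIs for a fixed structure. Ben-Tal et al. (2003) bounded the conservatism of scalings, and Scherer and Hol (2006) gave asymptotically exact hierarchies. Lee (2026) studied reformulations under arbitrary semialgebraic changes of coordinates, which need not preserve the objective.

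The closest earlier work is that of Scheiderer (2018), who found convex semialgebraic sets with no semidefinite representation. Further examples are due to Fawzi (2021), Bodirsky et al. (2022) and Nishijima (2026). These results exclude only zero error. Sets without an exact representation may still have approximations of size $O(\log(1/\varepsilon))$, as the disc does in linear programming (Ben-Tal and Nemirovski, 2001). The size bounds of Lee et al. (2015) concern polytopes of growing dimension.

In this paper, we first classify the real structures for which every plant has an exact synthesis SDP, with and without uncertainty feed-through (Theorem 4.8). We then exhibit a fixed plant with two large blocks whose smallest $\varepsilon$-accurate SDP has size $\varepsilon^{-\Theta(1)}$ (Theorem 4.10). In both results, one set of constraints must serve all initial covariances. Any multipliers, dilations and decision variables are allowed.

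Section 2 states the problem, and Section 3 collects the tools. Section 4 proves the two theorems, Section 5 gives examples, and Section 6 concludes. The longer technical proofs are in the appendices.

All data are real. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and we identify quadratic forms with symmetric matrices. A polynomial is SOS if it is a sum of squares of polynomials.

## 2. Problem statement

In this section, we define the systems and the programs under study. A *plant* consists of a system

$$
x_{k+1}=Ax_k+B^ww_k+B^uu_k,\qquad z_k=C_zx_k+Dw_k+D_z^uu_k,\qquad w_k=\Delta_kz_k
$$

and a cost $\sum_k|C_cx_k+D_cu_k|^2$. The uncertainty $\Delta_k$ belongs to the *structure*

$$
\mathbb D=\{\operatorname{diag}(I_{r_1}\otimes\Delta_1,\dots,I_{r_s}\otimes\Delta_s):\ \Delta_i\in\mathbb R^{k_i\times l_i},\ \|\Delta_i\|\le1\}.
$$

A block is *repeated* if $r_i\ge2$. It is a *scalar* if it is $1\times1$, and a *disc* if it is $1\times2$ or $2\times1$.

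**Assumption 2.1.** The matrix $I-D\Delta$ is invertible for all $\Delta\in\mathbb D$. We write $\bar\Delta=\Delta(I-D\Delta)^{-1}$.

**Definition 2.2.** The controller $u=-Kx$ has *guaranteed cost matrix* $P\succ0$ if, for all $\Delta\in\mathbb D$,

$$
A_\Delta^TPA_\Delta-P+(C_c-D_cK)^T(C_c-D_cK)\preceq0,
$$

where $A_\Delta=A-B^uK+B^w\bar\Delta(C_z-D_z^uK)$. For an initial covariance $\Sigma\succ0$, the *optimal guaranteed cost* $J^*(\Sigma)$ is the infimum of $\operatorname{tr}(\Sigma P)$ over all such pairs $(K,P)$. The *synthesis set* $\mathcal G$ consists of the corresponding pairs $(X,Y)=(P^{-1},KP^{-1})$.

**Definition 2.3.** An *SDP of size $m$* is a pair of affine maps $M(y)$, $Z(y)$ with symmetric values, where $M(y)$ is $m\times m$. Its value is

$$
J(\Sigma)=\inf\{\operatorname{tr}(\Sigma Z(y)):M(y)\succeq0\}.
$$

It is *exact* if $J(\Sigma)=J^*(\Sigma)$ for all $\Sigma\succ0$. It is *$\varepsilon$-accurate* if $|J(\Sigma)-J^*(\Sigma)|\le\varepsilon\operatorname{tr}\Sigma$ for all $\Sigma\succ0$.

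The maps $M$ and $Z$ may depend on the plant in any way.

**Definition 2.4.** A structure is *tame* if deleting its non-repeated scalars leaves one of the following:

- (a) nothing, or one non-repeated block of any size;
- (b) two non-repeated discs;
- (c) one repeated scalar;
- (d) one block with $k_i,l_i\le2$ and $r_i=2$.

It is *affinely tame* if deleting all its scalars leaves (a), (b), or

- (d′) one block with $k_i,l_i\le2$ and any $r_i$.

## 3. Preliminary results

This section collects facts on semidefinite representations and sums of squares.

### 3.1 Spectrahedral shadows

A *shadow* is an affine image of a set $\{y:M(y)\succeq0\}$. For $\mathbb V\subseteq\mathbb R^n$, let $\mathcal P(\mathbb V)$ be the cone of quadratic forms that are nonnegative on $\mathbb V$.

**Lemma 3.1.** *Shadows are preserved by affine images and preimages, finite intersections, closures, conic hulls and duality of cones.*

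*Proof.* See Netzer and Plaumann (2023). ∎

**Lemma 3.2.** *Let $\mathbb V=-\mathbb V$ be a closed cone such that $\mathcal P(\mathbb V)$ is a shadow. Then $\mathcal P(T\mathbb V)$ and $\mathcal P(T^{-1}\mathbb V)$ are shadows for all linear maps $T$ of compatible dimensions. In particular, this applies to linear sections of $\mathbb V$.*

*Proof.* The first cone is a linear preimage of $\mathcal P(\mathbb V)$.

The dual of $\mathcal P(\mathbb V)$ is the closed cone $\mathcal C(\mathbb V)$ of matrices $\Xi\Xi^T$, where the columns of $\Xi$ lie in $\mathbb V$. Suppose $H=FF^T$ and $THT^T=\Xi\Xi^T$. After appending zero columns, $TFO=\Xi$ for some orthogonal $O$, so the columns of $FO$ lie in $T^{-1}\mathbb V$. Hence

$$
\mathcal C(T^{-1}\mathbb V)=\{H\succeq0:THT^T\in\mathcal C(\mathbb V)\},
$$

and Lemma 3.1 applies. ∎

### 3.2 Factorization and rescaling

The next lemma is the factorization principle of Gouveia et al. (2013). Its combination with rescaling is the method of Scheiderer (2018), in an analytic form close to that of Fawzi (2021).

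**Lemma 3.3.** *Let $M(y)\succeq0$ be a feasible LMI of size $m$. Let $\phi_t(y)$ be affine functions of $y$ that are nonnegative on its feasible set and depend semialgebraically on $t$. Then there is a semialgebraic $G(t)\succeq0$ of size $m+1$ such that, for all feasible $y$,*

$$
\phi_t(y)=\operatorname{tr}\big(G(t)\operatorname{diag}(M(y),1)\big).
$$

*In particular, each such function $t\mapsto\phi_t(y)$ is a sum of squares of linear combinations of the entries of $G(t)^{1/2}$.*

*Proof.* Let $y_0$ be a relative interior point of the feasible set. Restrict $y$ to the affine hull of that set, and restrict $M$ to the range of $M(y_0)$. The LMI becomes strictly feasible, so conic duality provides $G(t)$. Semialgebraic choice completes the proof. ∎

**Lemma 3.4.** *Let $U$ be a finite-dimensional space of analytic functions near $0\in\mathbb R^k$, and let $\omega_1,\dots,\omega_k$ be positive integers. Let $f_\rho$ be sums of squares of elements of $U$. If $f_\rho(\rho^{\omega_1}t_1,\dots,\rho^{\omega_k}t_k)$ converges uniformly on $[-1,1]^k$ to a polynomial $f$ as $\rho\downarrow0$, then $f$ is SOS.*

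*Proof.* By Gaussian elimination, choose a basis of $U$ whose lowest weighted-homogeneous parts are linearly independent. Rescale the variables and divide each basis element by the appropriate power of $\rho$. The resulting vector $u_\rho$ converges to the vector $u_0$ of these parts.

The rescaled $f_\rho$ equals $u_\rho^T\Gamma_\rho u_\rho$ with $\Gamma_\rho\succeq0$. Since $\int u_0u_0^T\succ0$, integration over the cube shows that $\Gamma_\rho$ is bounded. A limit point $\Gamma$ gives $f=u_0^T\Gamma u_0$. ∎

The same argument shows that the sums of squares from a fixed finite-dimensional space of polynomials form a closed cone.

### 3.3 Quadratic and quartic forms

**Lemma 3.5.**

1. *If $H\succeq0$ has rank $r$ and $\operatorname{tr}(qH)=0$, then $H=\sum_{j=1}^r\xi_j\xi_j^T$ with $q(\xi_j)=0$ for all $j$.*
2. *Two quadratic forms in at least three variables with no common nontrivial real zero have a positive definite linear combination.*
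3. *A univariate symmetric matrix polynomial that is positive semidefinite on $\mathbb R$ equals $F^TF$ for a matrix polynomial $F$.*

*Proof.* See Sturm and Zhang (2003), Calabi (1964) and Choi et al. (1980), respectively. ∎

**Lemma 3.6.** *Let $F$ be a strictly positive quartic form in four variables on the boundary of the SOS cone. Then $F$ is not a sum of three squares. Moreover, there is a linear functional $\ell\ne0$ on quartic forms, nonnegative on squares, such that $\ell(F)=0$ and:*

1. *the space $W$ of quadratic forms $p$ with $\ell(p^2)=0$ has dimension four and no common nontrivial complex zero;*
2. *the kernel of $\ell$ is the quartic part of the ideal generated by $W$;*
3. *$\ell$ does not vanish on the Jacobian determinant of a basis of $W$.*

*Proof.* See Corollaries 1.4 and 2.3 and Theorems 2.5 and 2.7 of Blekherman (2012). Item 3 holds because the Jacobian spans the socle of a complete intersection in characteristic zero (Scheja and Storch, 1975). ∎

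## 4. Semidefinite programs for systems with structured uncertainties

In this section, we first construct exact conditions for the tame structures. We then show that no other structure has them. Finally, we treat approximate programs.

### 4.1 Exact conditions for tame structures

Cases (b) and (d) each require a lemma.

**Lemma 4.1.** *Let $\sigma,\tau\in\mathbb R^2$. Let $f(\sigma)$ and $g(\tau)$ be quartic forms, and let $h(\sigma,\tau)$ be biquadratic. If $f+h+g$ and $f-h+g$ are both nonnegative, then both are SOS.*

*Proof.* See Appendix A. ∎

For a vector $x$, let $\mathbb W(x)=\{\bar\Delta x:\Delta\in\mathbb D\}$. This is the compact set of solutions of $w=\Delta(x+Dw)$ with $\Delta\in\mathbb D$.

**Lemma 4.2.** *Let the structure be $I_2\otimes\Delta_1$ with $\Delta_1\in\mathbb R^{2\times2}$. Then every linear functional attains its maximum over $\mathbb W(x)$ at an orthogonal $\Delta_1$.*

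*Proof.* Write $w=(w_1,w_2)$ and $x+Dw=(z_1,z_2)$. Let $\Phi(w)$ be the Gram matrix of the vectors $\zeta_a=(z_a,w_a)\in\mathbb R^4$, $a=1,2$, for the indefinite form $|z|^2-|w|^2$. Then $w\in\mathbb W(x)$ if and only if $\Phi(w)\succeq0$. If $\Phi(w)=0$, then $\Delta_1$ can be chosen orthogonal.

It suffices to prove that $\Phi(w)=0$ whenever $w$ is a farthest point of $\mathbb W(x)$ from a given point. Sending that point to infinity then gives the claim.

At a farthest point, there is no $\dot w\ne0$ such that $\mathbb W(x)$ contains points $w+t\dot w+o(t^2)$ for small $t$ of both signs. Otherwise the mean of the two squared distances would exceed the maximum. Thus $\Phi(w)\succ0$ is impossible.

Suppose $\Phi(w)$ has rank one. After an orthogonal recombination of $\zeta_1,\zeta_2$, we have $\Phi=\operatorname{diag}(0,\phi)$ with $\phi>0$. We construct a forbidden direction $\dot w\in\mathbb R^4$, and write $\dot\zeta_a$ for the induced directions.

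*Case $\zeta_1\neq0$.* Choose $\dot w\ne0$ with $\dot\zeta_1\in\operatorname{span}(\zeta_1,\zeta_2)$ and $\dot\Phi_{12}=0$. These are three linear conditions. Along this line, $\Phi_{11}\ge0$ and $\Phi_{12}=O(t^2)$.

Replacing $\Delta_1$ by $(1-s)\Delta_1$ gives a smooth curve $w(s)$ with $\Phi_{11}\ge(2s-s^2)|z_1(s)|^2$. Since $z_1\ne0$, the derivative of $\Phi_{11}$ along $w'(0)$ is positive. At $w+t\dot w+|t|^3w'(0)$ we therefore have $\Phi_{11}\ge c|t|^3$ with $c>0$, and $\Phi_{12}=O(t^2)$. Hence $\Phi\succeq0$ there for small $t$.

*Case $\zeta_1=0$.* Take a plane through $\zeta_2$ on which the indefinite form is positive definite. The directions with $\dot\zeta_1$ in this plane form a space of dimension at least two. It contains some $\dot w\ne0$ with $\dot\zeta_1=0$ or $\dot\zeta_1\notin\mathbb R\zeta_2$. In either case, $t\dot\zeta_1$ and $\zeta_2+t\dot\zeta_2$ span a positive subspace for small $t$, so $w+t\dot w\in\mathbb W(x)$. ∎

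**Lemma 4.3.** *Suppose that $\mathbb D$ is tame, or that it is affinely tame and $D=0$. Then, for every fixed $C$, the following set is a shadow:*

$$
\mathcal R=\{(S,B):S+B\bar\Delta C+(B\bar\Delta C)^T\succeq0\ \text{ for all }\Delta\in\mathbb D\}.
$$

*Proof.* We first remove the scalars. As a function of one non-repeated scalar $\delta$, the matrix $\bar\Delta$ has the form $\bar\Delta_0+\frac{\delta}{1-c\delta}uv^T$, where $|c|<1$ by Assumption 2.1. It moves monotonically along a segment, so only $\delta=\pm1$ matter. When $D=0$, the same is true of repeated scalars.

For each choice of signs, $\bar\Delta=E_0+E_1\Delta'(I-D'\Delta')^{-1}E_2$ is a well-posed expression in the remaining blocks $\Delta'$, with $D'=0$ if $D=0$. By Lemma 3.1, it remains to treat the structures listed in Definition 2.4.

*Cases (a) and (b).* Membership in $\mathcal R$ means that

$$
\eta^TS\eta+2\eta^TBw\ge0\quad\text{for all }\eta\text{ and all }w\in\mathbb W(C\eta).\tag{1}
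$$

Put $z=C\eta+Dw$, and suppose $|w_i|<|z_i|$ for some block. The equations $w_j=\Delta_jz_j$, $j\ne i$, hold along a line through $w$, and the nearby points of this line lie in $\mathbb W(C\eta)$. So $w$ is not an extreme point.

It therefore suffices to impose (1) when $(C\eta+Dw,w)$ lies in

$$
\mathbb V=\{(z,w):|z_i|=|w_i|\text{ for all }i\}.
$$

By Lemma 3.2, we only need $\mathcal P(\mathbb V)$ to be a shadow. For one block, this follows from Lemma 3.5(1) by duality.

For two discs, after permuting coordinates, $\mathbb V$ consists of the points $(\pm\nu(\sigma),\pm\nu(\tau))$ with independent signs, where

$$
\nu(\sigma)=(\sigma_1^2+\sigma_2^2,\ \sigma_1^2-\sigma_2^2,\ 2\sigma_1\sigma_2).
$$

By Lemma 4.1, $q\in\mathcal P(\mathbb V)$ if and only if both quartics $q(\nu(\sigma),\pm\nu(\tau))$ are SOS. These are two LMIs of size ten.

*Cases (c), (d) and (d′).* It suffices to let the block range over $[-1,1]$ or over the orthogonal group $O(2)$. Indeed, smaller blocks are submatrices of a $2\times2$ block. Lemma 4.2 then covers (d), and in (d′) the extreme points of the unit ball are the orthogonal matrices.

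The interval and the two components of $O(2)$ have dense rational parametrizations by $\mathbb R$. Multiplying by the square of a common denominator gives univariate matrix polynomials of fixed degree that are linear in $(S,B)$. Lemma 3.5(3) expresses their nonnegativity by LMIs. ∎

### 4.2 Structures without exact conditions

For quadratic forms $Q_1,Q_2$ in $t\in\mathbb R^3$, define

$$
\mathbb Y=\{(x_0,t,a,b)\in\mathbb R^6:x_0a=Q_1(t),\ x_0b=Q_2(t)\},\qquad v(t)=(1,t,Q_1(t),Q_2(t)).
$$

**Lemma 4.4.** *Let $(Q_1,Q_2)$ be $(t_1^2,\,t_2t_3)$, $(t_1^2,\,t_2^2+t_3^2)$ or $(t_1^2+t_2^2,\,t_2t_3)$.*

1. *There is a quadratic form $q$, positive on $\mathbb Y\setminus\{0\}$, such that $q(v(t))$ is not SOS.*
2. *If $\mathbb V\subseteq\mathbb Y$ contains $v(t)$ for all $t$ in an open ball, then $\mathcal P(\mathbb V)$ is not a shadow.*

**Lemma 4.5.** *The bivariate polynomials of degree at most four that are nonnegative on the unit disc do not form a shadow.*

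*Proof of Lemmas 4.4 and 4.5.* See Appendix B. ∎

To transfer these facts to control, let $T(\Delta)=E+F\bar\Delta C$ and consider the plant

$$
x_{k+1}=0,\qquad x'_{k+1}=T(\Delta_k)x_k,\qquad\text{with stage cost }|x_k|^2+|x_k'|^2+u_k^2.\tag{2}
$$

Put $\mathcal B=\{Z:Z\succeq T(\Delta)^TT(\Delta)\text{ for all }\Delta\in\mathbb D\}$. Each $Z\in\mathcal B$ gives the guaranteed cost matrix $I+\operatorname{diag}(Z,0)$, with $K=0$.

Conversely, every guaranteed cost matrix satisfies $P\succeq I$, and hence $P-I\succeq\operatorname{diag}(T^TT,0)$. Minimizing the form $P-I$ over $x'$ gives $Z\in\mathcal B$ with $P\succeq I+\operatorname{diag}(Z,0)$. Therefore

$$
J^*(\Sigma)=\operatorname{tr}\Sigma+\inf_{Z\in\mathcal B}\operatorname{tr}(\Sigma_{11}Z).\tag{3}
$$

**Lemma 4.6.** *Suppose that (2) has an $\varepsilon$-accurate SDP, where $\varepsilon\ge0$. Then the shadow*

$$
\mathcal S=\{Z:Z+I\succeq Z(y)_{11}\text{ and }M(y)\succeq0\text{ for some }y\}
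$$

*satisfies $\mathcal B+\varepsilon I\subseteq\operatorname{cl}\mathcal S\subseteq\mathcal B-\varepsilon I$.*

*Proof.* Add the positive semidefinite cone to the set of feasible $Z(y)$ and to $I+\operatorname{diag}(\mathcal B,0)$. Call the closures $\mathcal Z$ and $\mathcal Z^*$.

Each is the intersection of its supporting half-spaces with normals $\Sigma\succ0$. Indeed, $J(I)$ and $J^*(I)$ are finite, so a separating $\Sigma\succeq0$ still separates after a small multiple of $I$ is added. Hence $\mathcal Z^*+\varepsilon I\subseteq\mathcal Z\subseteq\mathcal Z^*-\varepsilon I$. Now take upper left blocks. ∎

**Lemma 4.7.** *Let $\|D\|<1$ and $\mathbb X=\{(z,\Delta z):\Delta\in\mathbb D\}$, with $z$ arbitrary. Let $q_0\in\mathcal P(\mathbb X)$ be such that $q_0(Dw,w)$ is negative definite, and let $\mathbb V$ be the zero set of $q_0$ in $\mathbb X$. If $\mathcal P(\mathbb V)$ is not a shadow, then some plant (2) with data $(\mathbb D,D)$ has no exact SDP. The same holds for $(\mathbb D^T,D^T)$.*

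*Proof.* Let $\xi=(\xi_1,\xi_2)$. For small $\kappa>0$, the form

$$
g(\xi,w)=q_0(\xi_1+Dw,w)+\kappa|w-\xi_2|^2
$$

is strictly concave in $w$. Completing the square gives $g=\xi^TP_0\xi-|E_0\xi+F_0w|^2$, and $w=0$ shows that $P_0\succeq0$. Define

$$
T(\Delta)x=(E_0\xi+F_0\bar\Delta\xi_1,\ \xi),\qquad \xi=(P_0+I)^{-1/2}x.
$$

Then $|x|^2-|T(\Delta)x|^2=g(\xi,\bar\Delta\xi_1)\ge0$. Equality holds for some $\Delta$ exactly when $\xi=(z-Dw,w)$ with $(z,w)\in\mathbb V$. Thus the contact set

$$
\mathbb K=\{x:\max_\Delta|T(\Delta)x|=|x|\}
$$

is an injective linear image of $\mathbb V$. The contact set of $T^T$ consists of the corresponding outputs $(E_0\xi+F_0\xi_2,\xi)$, so it has the same property. The rest of the proof applies to either $T$ or $T^T$.

Clearly $\mathcal B-I\subseteq\mathcal P(\mathbb K)$. If $q$ is positive on $\mathbb K\setminus\{0\}$, compactness gives $I+\lambda q\in\mathcal B$ for small $\lambda>0$. So $\mathcal P(\mathbb K)$ is the closed conic hull of $\mathcal B-I$.

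An exact SDP would make $\mathcal B$ a shadow by Lemma 4.6. Then $\mathcal P(\mathbb V)$ would be one by Lemmas 3.1 and 3.2. ∎

We can now state the first main result.

**Theorem 4.8.** *For a structure $\mathbb D$, and plants satisfying Assumption 2.1, the following statements are equivalent:*

- *(i) $\mathbb D$ is tame;*
- *(ii) the synthesis set $\mathcal G$ of every plant is a shadow;*
- *(iii) every plant has an exact SDP.*

*If only plants with $D=0$ are considered, the same holds with "affinely tame" in (i).*

*Proof.* (i) ⇒ (ii). By a Schur complement, $(X,Y)\in\mathcal G$ if and only if $X\succ0$ and, for all $\Delta\in\mathbb D$,

$$
\begin{bmatrix}X&\star&\star\\ AX-B^uY+B^w\bar\Delta(C_zX-D_z^uY)&X&\star\\ C_cX-D_cY&0&I\end{bmatrix}\succeq0.
$$

Since $\bar\Delta^T=\Delta^T(I-D^T\Delta^T)^{-1}$, this is an affine preimage of a set $\mathcal R$ for the transposed structure. Both lists in Definition 2.4 are closed under transposition, so Lemma 4.3 applies. Finally, $X\succ0$ holds if and only if, for some $Z$,

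$$
\begin{bmatrix}Z&I\\I&X\end{bmatrix}\succeq0.\tag{4}
$$

(ii) ⇒ (iii). Minimize $\operatorname{tr}(\Sigma Z)$ subject to $(X,Y)\in\mathcal G$ and (4). The controller is $K=YX^{-1}$.

(iii) ⇒ (i). A substructure is obtained by deleting blocks, repetitions, rows or columns. Any plant for a substructure becomes a plant for $\mathbb D$ by padding with zeros. A structure that is not affinely tame contains one of the following, with either orientation of each block:

1. a twice-repeated $3\times1$ block;
2. a disc and a $3\times1$ block;
3. a disc and a $2\times2$ block;
4. a disc and a twice-repeated disc;
5. three discs.

These arise when there are one (case 1), two (cases 2–4), or at least three (case 5) non-scalar blocks. A structure that is affinely tame but not tame contains one of:

6. two twice-repeated scalars;
7. a disc and a twice-repeated scalar;
8. a disc repeated three times.

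We apply Lemma 4.7 to each. In cases 1–7, a linear section followed by a linear map takes $\mathbb V$ to a set covered by Lemma 4.4(2). This suffices by Lemma 3.2.

*Cases 1–5.* Take $D=0$ and $q_0=|z|^2-|w|^2$. Then $\mathbb V$ is a product over the blocks. In suitable linear coordinates, a non-repeated $k\times1$ or $1\times k$ block and a non-repeated $2\times2$ block contribute, respectively,

$$
\mathbb L_k=\{(x_0,t,a):x_0a=|t|^2,\ t\in\mathbb R^{k-1}\},\qquad \mathbb M=\{(x_0,t,t',b):x_0b=tt'\}.
$$

A twice-repeated $k\times1$ or $1\times k$ block contributes the linearly dependent pairs of vectors in $\mathbb L_k$. Indeed, the Gram matrix $\Phi\succeq0$ of the pair $(z_a,w_a)$ has zero trace, so it vanishes. A totally isotropic subspace of a Lorentz form has dimension at most one.

In case 1, use the map

$$
\big((x_0,t_1,t_2,a),(x_0',t_1',t_2',a')\big)\mapsto(x_0,(t_1,t_2,x_0'),a,t_2'),
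$$

which gives the third pair of Lemma 4.4. In cases 2 and 3, equate the coordinates $x_0$ of the two factors. In case 4, first map the dependent pair to $(x_0,t,x_0',t')\in\mathbb M$, and proceed as in case 3. In case 5, equate the three coordinates $x_0$ and add the coordinates $a$ of the last two factors. Each resulting set lies in $\mathbb Y$ and contains every $v(t)$.

*Cases 6 and 7.* For each twice-repeated scalar, take $Dw=\frac12(-w_2,w_1)$ and the summand $z_1w_2-z_2w_1$ in $q_0$. It vanishes on $\mathbb X$ and equals $-\frac12|w|^2$ at $z=Dw$. The corresponding factor of $\mathbb V$ lies in $\mathbb M$ and contains $(1,t,t',tt')$ for $|t'|\le1$.

In case 7, treat the disc as before. In case 6, impose $t=t'$ in the first factor. Equating the coordinates $x_0$ then gives the pair $(t_1^2,t_2t_3)$ in both cases.

*Case 8.* By the last statement of Lemma 4.7, we may take the block to be a column $\delta\in\mathbb R^2$. Write $z=(z_0,a)\in\mathbb R\times\mathbb R^2$ and $w=(u,W)$, so that $u=z_0\delta$ and $W=a\delta^T$ on $\mathbb X$. Set $Dw=\frac12(-\operatorname{tr}W,u)$, which gives $\|D\|=1/\sqrt2$, and

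$$
q_0=|2a-u|^2-(W_{12}-W_{21})^2+\det W+z_0\operatorname{tr}W-a^Tu.
$$

At $z=Dw$, this is the negative definite form

$$
-\tfrac12|u|^2-\tfrac14\big[3(W_{12}-W_{21})^2+(W_{12}+W_{21})^2+(\operatorname{tr}W)^2+(W_{11}-W_{22})^2\big].
$$

On $\mathbb X$, with $e=2a-u$, we have $q_0=|e|^2-\frac14\det(e,\delta)^2\ge\frac34|e|^2$. Hence $\mathbb V$ consists of the multiples of $(1,\delta/2,\delta,\delta\delta^T/2)$ with $|\delta|\le1$. The cone of Lemma 4.5 is a linear image of $\mathcal P(\mathbb V)$, so $\mathcal P(\mathbb V)$ is not a shadow. ∎

*Remark 1.* The counterexamples are robustly stable, have identity weights and satisfy $\|D\|<1$. They meet the standing assumptions of Massera et al. (2018). They also apply to static output feedback, which contains state feedback as a special case.

### 4.3 Size of approximate programs

The proof of Theorem 4.8 uses analyticity at a generic point and gives no error estimate. We replace that step by two others. First, averaging over a randomly rotated subspace makes any factorization smooth, by the mechanism of velocity averaging (Golse et al., 1988). Second, a smooth factorization of small size cannot be very accurate, as the next lemma shows.

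**Lemma 4.9.** *Let $f$ be a polynomial of degree at most four on $\mathbb R^3$ that is not SOS, and let $\Omega=[-1,1]^3$. Let $G$ be a $C^5$ function on $\Omega$ with positive semidefinite $m\times m$ values, whose fifth derivatives have norm at most $C_0m$. Suppose that for all $b\in\Omega$ and $0<\rho\le1$ there is $H\succeq0$ with $\operatorname{tr}H\le C_0$ and*

$$
\big|\operatorname{tr}(G(t)H)-\rho^4f((t-b)/\rho)\big|\le\delta\quad\text{for all }t\in\Omega.
$$

*Then $\delta\ge c\,m^{-224}$, where $c>0$ depends only on $f$ and $C_0$.*

*Proof.* See Appendix C. ∎

The following theorem is the second main result.

**Theorem 4.10.** *Consider the 180-state plant (2) with $T(\Delta)=[\,\Delta\ \ I\,]$, where $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$ and $\Delta_i\in\mathbb R^{30\times30}$. There is $c>0$ such that, for $0<\varepsilon\le1$, every $\varepsilon$-accurate SDP has size at least $c\,\varepsilon^{-1/448}$.*

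*Proof.* Below, $C$ denotes constants independent of $\varepsilon$ and of the SDP. Let $m$ be the size of the SDP plus 121.

*Step 1: factorization.* Write $x=(z,w)\in\mathbb R^{120}$ and $\mathbb V=\{|z_i|=|w_i|,\ i=1,2\}$. With $d(x)=\operatorname{dist}(x,\mathbb V)$,

$$
\max_\Delta|T(\Delta)x|^2=\sum_i(|z_i|+|w_i|)^2=2|x|^2-2d(x)^2.\tag{5}
$$

Let $q\in\mathcal P(\mathbb V)$ with $\|q\|\le1$. Comparison with a nearest point of $\mathbb V$ gives $q(x)\ge-2|x|d(x)-d(x)^2$. Hence $(2+\varepsilon)I+\sqrt\varepsilon\,q\in\mathcal B$. Since $\mathcal S$ is stable under adding positive semidefinite matrices, Lemma 4.6 gives

$$
(2+3\varepsilon)I+\sqrt\varepsilon\,q\in\mathcal S.
$$

For $x\in\mathbb V$, the function $Z\mapsto\varepsilon^{-1/2}(x^TZx-(2-\varepsilon)|x|^2)$ is nonnegative on $\mathcal S$. Lemma 3.3 therefore gives positive semidefinite $m\times m$ matrices, with $G$ measurable, such that

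$$
\operatorname{tr}(G(x)H(q))=q(x)+4\sqrt\varepsilon\,|x|^2\qquad(x\in\mathbb V).\tag{6}
$$

In suitable linear coordinates, each factor of $\mathbb V$ is $\{(x_0,u,v,a):x_0a=u^Tv\}$ with $u,v\in\mathbb R^{29}$. For $\theta=(u_1,v_1,u_2,v_2)\in\mathbb R^{116}$, put

$$
x(\theta)=\big((1,u_i,v_i,u_i^Tv_i)\big)_{i=1,2}.
$$

Write $G(\theta)=G(x(\theta))$ for $|\theta|\le4$, and $G(\theta)=0$ otherwise.

*Step 2: normalization.* We rescale the factors, in the spirit of Briët et al. (2015). Compress all matrices to the sum of the ranges of the $H(q)$. Some finite average of the $H(q)$ is then positive definite, so the $G(\theta)$ are bounded by (6). Compress again to the sum of the ranges of the $G(\theta)$. Neither compression changes (6) for $|\theta|\le4$.

The closed convex hull of the $G(\theta)$ now has a positive definite element of maximal determinant. Make it the identity by a congruence, and apply the dual congruence to the $H(q)$. First-order optimality and (6) give

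$$
\operatorname{tr}G(\theta)\le m,\qquad\operatorname{tr}H(q)\le C.
$$

Pad the matrices with zeros to restore size $m$.

*Step 3: smoothing.* Split $\mathbb R^{29}=\mathbb R\times\mathbb R^{14}\times\mathbb R^{14}$ and write

$$
u_i=(\alpha_i,g_i,n_i),\qquad v_i=(\beta_i,n_i',g_i').
$$

Collect the $g_i,g_i'$ in $g\in\mathbb R^{56}$ and the $n_i,n_i'$ in $n$. Let $\theta(t,g)$ be the point with these $g$-coordinates, with $n=0$, and with $(\alpha_1,\beta_1,\alpha_2,\beta_2)=(t_1,t_1,t_2,t_3)$.

Fix a smooth probability density $\chi$ supported in the unit ball of $\mathbb R^{56}$. For $R\in O(29)$, acting on all four components of $\theta$, define

$$
G_R(\theta)=\int G(\theta+R\,\theta(0,g))\,\chi(g)\,dg\succeq0.
$$

Its Fourier transform is $\widehat G(\omega)\widehat\chi(-\pi R^T\omega)$, where $\pi$ extracts the $g$-coordinates.

Let $R$ be Haar distributed. One of the four components of $\omega$ has norm at least $|\omega|/2$. After rotation it is uniform on a sphere in $\mathbb R^{29}$, so its fourteen $g$-coordinates have joint density at most $C|\omega|^{-14}$. Since $\widehat\chi$ decreases rapidly,

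$$
\mathbb E\,|\widehat\chi(-\pi R^T\omega)|^2\le C(1+|\omega|)^{-14}.
$$

By Plancherel's theorem, the Sobolev norm of $G_R$ satisfies

$$
\mathbb E\,\|G_R\|_{H^7}^2\le C\|G\|_{L^2}^2\le Cm^2.
$$

Fix $R$ with $\|G_R\|_{H^7}\le Cm$. By Fubini's theorem, there is $\theta_0$ with $|\theta_0|\le1$ such that

$$
\bar G(t)=G_R(\theta_0+R\,\theta(t,0))
$$

has $H^7(\mathbb R^3)$ norm at most $Cm$. Since $7>5+3/2$, it agrees almost everywhere with a function of $C^5$ norm at most $Cm$. We use that representative, which is positive semidefinite by continuity.

*Step 4: test forms.* Let $L$ be the subspace on which $n=0$, $\alpha_1=\beta_1$ and the two coordinates $x_0$ agree. Then $\mathbb V\cap L=\mathbb Y\times\mathbb R^{56}$ for the pair $(t_1^2,t_2t_3)$.

Take the form of Lemma 4.4(1), call it $q_1$, and regard it as a form in the corresponding six coordinates. Choose $\eta>0$ so small that

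$$
f(t)=q_1(1,t,t_1^2,t_2t_3)+\eta\int|g|^2\chi(g)\,dg
$$

is not SOS. By compactness, for large $\Lambda$,

$$
q_2=q_1+\eta|g|^2+\Lambda\operatorname{dist}(\cdot,L)^2\in\mathcal P(\mathbb V).
$$

For $0<\rho\le1$, the maps

$$
S_\rho(x_0,\alpha,\beta,a,g,n)=(\rho^2x_0,\rho\alpha,\rho\beta,a,\rho^2g,n)
$$

preserve $\mathbb V$ and $L$, and they are uniformly bounded. For $b\in\Omega$, the substitution $\theta\mapsto R^T(\theta-\theta_0)-\theta(b,0)$ is induced by a linear automorphism $U_b$ of $\mathbb V$ of norm at most $C$.

Thus $q=q_2\circ S_\rho U_b$ belongs to $\mathcal P(\mathbb V)$, has norm at most $C$, and satisfies

$$
q\big(x(\theta_0+R\,\theta(t,g))\big)=\rho^4\big(q_1(1,s,s_1^2,s_2s_3)+\eta|g|^2\big),\qquad s=(t-b)/\rho.
$$

Apply (6) to $q/C$ and average over $g$. For $t\in\Omega$, all points involved satisfy $|\theta|\le4$. We obtain the hypothesis of Lemma 4.9 for $\bar G$ and $f$, with $\delta\le C\sqrt\varepsilon$. Hence $\varepsilon\ge c\,m^{-448}$, which proves the theorem. ∎

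*Remark 2.* Polynomial growth is the correct order for this plant. By (3), imposing $Z\succeq T(\Delta)^TT(\Delta)$ only on an $\varepsilon/3$-net of $\mathbb D$ gives an $\varepsilon$-accurate SDP of size $\varepsilon^{-O(1)}$.

*Remark 3.* By padding with zeros, the plant can be realized in every structure with two blocks of size at least $30\times30$. It can also be realized with one repeated block of size at least $60\times60$, by reading a different $30\times30$ diagonal submatrix from each of two copies.

## 5. Examples

This section gives two explicit plants of the form (2). The first shows that scalings lose optimality even for a tame structure. The second has no exact SDP.

### 5.1 Example 1

Let $\Delta=\operatorname{diag}(\delta_1,\delta_2)$ and $T(\Delta)=E+\Delta C$, where

$$
C=\begin{bmatrix}1&0\\ 1/\sqrt2&1/\sqrt2\end{bmatrix},\qquad E=\begin{bmatrix}0&1\\ -1/\sqrt2&1/\sqrt2\end{bmatrix}.
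$$

For $x=(\cos\varphi,\sin\varphi)$, we have $\max_\Delta|Tx|^2=2+|\sin2\varphi|+|\cos2\varphi|$. The largest value, $2+\sqrt2$, occurs in the orthogonal directions $\pi/8$ and $5\pi/8$. By (3), $J^*(I)=8+2\sqrt2\approx10.83$.

The scaled LMI of Massera et al. (2018) implies that, for all $x$ and $w$,

$$
x^TP_{11}x\ge|x|^2+|Ex+w|^2+\sum_i\lambda_i\big((Cx)_i^2-w_i^2\big).
$$

Set $w=Ex$ and sum over the two coordinate vectors $x$. The multipliers cancel, so $\operatorname{tr}P_{11}\ge10$ and $\operatorname{tr}P\ge12$. Hence the necessity part of their Theorem 4.4 fails.

Their proof takes the convex hull of lossless sets to be lossless. This is false: each of the lines spanned by $\alpha\beta$ and $\alpha^2-\beta^2$ is lossless, but their sum is not.

### 5.2 Example 2

Let $T(\Delta)=[\,\Delta\ \ I\,]$ with two non-repeated $2\times2$ blocks. This plant has twelve states. By (5) and the argument of Lemma 4.7, the closed conic hull of $\mathcal B-2I$ is linearly isomorphic to $\mathcal P(\mathbb M\times\mathbb M)$. That cone is not a shadow, by Lemmas 3.2 and 4.4. The plant therefore has no exact SDP.

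The set $I+\mathcal B$ consists of all quadratic upper bounds on the true optimal worst-case cost from the states $(x,0)$. Parameter-dependent or non-quadratic Lyapunov functions thus cannot yield an exact LMI for these bounds either.

## 6. Conclusion

We have classified the real block structures for which state-feedback guaranteed cost control always has an exact SDP. For a fixed plant with two large blocks, we have also shown that no SDP of size polylogarithmic in $1/\varepsilon$ is $\varepsilon$-accurate.

These results concern programs whose constraints serve all initial covariances. They do not bound the running time of other algorithms. The constants 30 and 448 have not been optimized, and the size of approximate SDPs for the non-tame structures not covered by Remark 3 is left open.

## Appendix A. Proof of Lemma 4.1

By symmetry, it suffices to treat $F=f+h+g$. Suppose that it is not SOS. The form

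$$
|\sigma|^4+|\tau|^4=\tfrac12(|\sigma|^2+|\tau|^2)^2+\tfrac12(|\sigma|^2-|\tau|^2)^2
$$

is interior to the SOS cone. Moving $F$ towards it, we may assume that $F$ is on the boundary of that cone, and that both $F$ and $F(\sigma,i\tau)=f-h+g$ are strictly positive.

Take $\ell$ and $W$ from Lemma 3.6. The forms in any SOS decomposition of $F$ lie in $W$. They span $W$, because three squares do not suffice. Since $F$ is invariant under $\tau\mapsto-\tau$, so is $W$. By Lemma 3.6(2) and positivity, so is $\ell$.

Thus $W=W_e\oplus W_o$, where the forms in $W_e$ are of the type $a(\sigma)-b(\tau)$ and those in $W_o$ are bilinear. Under $\tau\mapsto-\tau$, the Jacobian is multiplied by $(-1)^{\dim W_o}$. By Lemma 3.6(3), $\dim W_o$ is even. It is not four, since bilinear forms vanish at $\tau=0$.

*Case $W_o=0$.* The six-dimensional space of even quadratic forms, taken modulo $W$, is a Euclidean plane with inner product $\ell(pp')$. By dimension, $W$ contains a nonzero form $a(\sigma)$.

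This form is indefinite. Otherwise $\ell(a\tau_1^2)=0$ would put a nonzero bilinear form in $W$. The same reasoning applies to $\tau$. After linear changes of $\sigma$ and of $\tau$, we therefore have $\sigma_1\sigma_2,\tau_1\tau_2\in W$.

In the plane, $\sigma_1^2\perp\sigma_2^2$ and $\tau_1^2\perp\tau_2^2$. However, all four inner products $\ell(\sigma_i^2\tau_j^2)$ are positive. This is impossible, since two vectors with positive coordinates in an orthogonal basis are not orthogonal.

*Case $\dim W_o=\dim W_e=2$.* Symmetrizing a decomposition gives $F=\sum(e_j^2+o_j^2)$ with $e_j\in W_e$ and $o_j\in W_o$. The form

$$
F(\sigma,i\tau)=\sum e_j(\sigma,i\tau)^2-\sum o_j(\sigma,\tau)^2
$$

is strictly positive. So the real forms $e(\sigma,i\tau)$, $e\in W_e$, have no common nontrivial real zero. By Lemma 3.5(2), one of them is positive definite. After linear changes, $a-b\in W$, where $a=|\sigma|^2$ and $b=|\tau|^2$.

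The matrix of $\ell(oo')$ on bilinear forms has rank two and is orthogonal to the $2\times2$ determinant form. By Lemma 3.5(1), there are points $\xi_k=(\sigma^k,\tau^k)$, $k=1,2$, such that

$$
\ell'(p)=\ell(p)-p(\xi_1)-p(\xi_2)
$$

vanishes on all biquadratic forms. We scale them so that $|\sigma^k|=|\tau^k|>0$. Then $\ell'$ also vanishes on multiples of $a-b$. Consequently $\ell'(ap)=\ell'(bp)=0$ for every even quadratic form $p$.

Note that $a^2=(\sigma_1^2-\sigma_2^2)^2+(2\sigma_1\sigma_2)^2$. Hence $\ell'(p^2)$, on quadratic forms $p(\sigma)$, either vanishes identically or takes a negative value. The same alternative holds for quadratic forms $r(\tau)$.

Suppose $\ell'(p^2)<0$ and $\ell'(r^2)<0$. Choose a nonzero combination $e=\alpha p+\beta r+\gamma a$ vanishing at $\xi_1$ and $\xi_2$. Since $a(\xi_1)>0$, we have $(\alpha,\beta)\ne0$. Then

$$
\ell(e^2)=\alpha^2\ell'(p^2)+\beta^2\ell'(r^2)<0,
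$$

a contradiction.

We may therefore assume that $\ell'(r^2)=0$ for all $r(\tau)$. Choose $r\ne0$ vanishing at $\tau^1$ and $\tau^2$. Then $r\in W$, so $W_e=\operatorname{span}(a-b,r)$ vanishes at $\xi_1$. So does $W_o$, because $\ell(o^2)=o(\xi_1)^2+o(\xi_2)^2$. This contradicts Lemma 3.6(1). ∎

## Appendix B. Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* Call a pair $(Q_1,Q_2)$ *bad* if statement 1 holds for it. Badness is invariant under invertible linear changes of $t$ and of the pair. It is also an open condition, by compactness of the unit sphere and closedness of the SOS cone.

We first show that $(t_1^2,\ t_1t_2+t_3^2)$ is bad. Positive forms that are not sums of squares modulo the defining quadrics are expected from Blekherman et al. (2016). Here we must also exclude squares of other polynomials.

On the plane $L=\{(\alpha,(0,0,\beta),\beta,\alpha)\}$, the quadrics $J_1=x_0a-Q_1$ and $J_2=x_0b-Q_2$ restrict to $\alpha\beta$ and $\alpha^2-\beta^2$. So $L\cap\mathbb Y=\{0\}$. For large $\Lambda$, the form

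$$
q=\Lambda\operatorname{dist}(\cdot,L)^2-|\cdot|^2
$$

is positive on $\mathbb Y\setminus\{0\}$.

Suppose $q(v(t))=\sum p_j^2$, and let $g_j$ be the quadratic part of $p_j$. Then $\sum g_j^2$ is a quadratic form in $Q_1,Q_2$. On the curve $t=(-s^2,1,s)$ we have $Q_1=s^4$ and $Q_2=0$, so each $g_j$ restricts to $c_js^4$. Thus $g_j-c_jQ_1$ vanishes on the irreducible conic $Q_2=0$ and is a multiple of $Q_2$. Hence every $p_j$ is linear in $v(t)$.

The six cubics $t_iQ_k$ are linearly independent, and so are $Q_1^2,Q_1Q_2,Q_2^2$. It follows that the quadratic forms vanishing on all $v(t)$ are spanned by $J_1,J_2$. So $q+\lambda_1J_1+\lambda_2J_2\succeq0$ for some $\lambda_1,\lambda_2$. But its values at the points $(\alpha,\beta)=(1,0),(0,1)$ of $L$ sum to $-4$. The pair is therefore bad.

Add $\eta t_2^2$ to $Q_2$, with $\eta$ small, and complete the square. This shows that $(t_1^2,t_2^2+t_3^2)$ is bad, using $\eta>0$, and that $(t_1^2,t_2t_3)$ is bad, using $\eta<0$. Perturbing the latter to $(t_1^2+\eta t_2^2,t_2t_3)$ with $\eta>0$, and rescaling, gives the third pair. This proves statement 1.

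Now suppose that $\mathcal P(\mathbb V)$ is a shadow. By Lemma 3.3, its elements evaluated at $v(t)$ are sums of squares from one finite-dimensional space of semialgebraic functions on the ball. These functions are all analytic near some point $t_0$.

Let $f=q\circ v$ be as in statement 1. The substitution $t\mapsto(t-t_0)/\rho$ is induced by a linear automorphism of $\mathbb Y$. Hence every $f((t-t_0)/\rho)$ is such a sum of squares. Lemma 3.4 makes $f$ SOS, a contradiction. ∎

*Proof of Lemma 4.5.* A projective transformation replaces the disc by the region $h=y-x^2\ge0$. Suppose the cone is a shadow, and let $U$ be the space of semialgebraic functions given by Lemma 3.3.

We use Puiseux's theorem with a parameter (Pawłucki, 1984). For a semialgebraic $u(x,h)$ and $x_0$ outside a nowhere dense set, there are positive integers $d,k$ such that $s^ku(x,s^d)$, $s>0$, extends analytically near $(x_0,0)$.

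Choose common $x_0$ and $d$ for a basis of $U$. The affine maps $(x,y)\mapsto(x+c,y+2cx+c^2)$ preserve $h$, so we may assume $x_0=0$. The summands in a decomposition of a polynomial are locally bounded. They therefore lie in the subspace of $U$ that is analytic in $(x,s)$.

Fix $\eta>0$. Put $x=\rho^dX$, $s=\rho^3S$ and $y=\rho^{2d}Y$. With $H=S^d$, we have $h=\rho^{3d}H$ and $Y=X^2+\rho^dH$. The function

$$
f_\rho=\eta^{-5}(H-X)^2+XY^3+\eta Y^4
$$

is a quartic polynomial in $(x,y)$. It is nonnegative for $H\ge0$. Indeed, if $XY^3+\eta Y^4<0$, then $X<0$ and $X^2\le Y<|X|/\eta$, so

$$
|X|Y^3\le\eta^{-3}X^4\le\eta^{-5}X^2\le\eta^{-5}(H-X)^2.
$$

By Lemma 3.4, the limit $\eta^{-5}(S^d-X)^2+X^7+\eta X^8$ is SOS. Give $X$ weight 1 and $S$ weight $4/d$. Squares of highest-weight parts cannot cancel, so the summands contain only monomials $X^iS^j$ with $i+4j/d\le4$.

Substitute $X=S^d$ and let $\eta\downarrow0$. Since $d$ does not depend on $\eta$, closedness shows that $S^{7d}$ is a sum of squares from the span of the corresponding monomials $S^{di+j}$.

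Each summand is bounded by $S^{7d/2}$ on $(0,\infty)$, so it is a multiple of that power. But $di+j=7d/2$ forces $i\le3$ and $j\ge d/2$. Then $i+4j/d=7/2+3j/d\ge5$, a contradiction. ∎

## Appendix C. Proof of Lemma 4.9

We use Markov's inequality in the following form. Let $p$ be a real polynomial on $\mathbb R^3$, possibly vector-valued, of degree at most $n$. If $|p|\le N$ on a cube of half-width $r$, then $|\partial_ip|\le n^2N/r$ there. Taylor's formula then gives, for $s$ in the cube and $\zeta\in\mathbb C^3$,

$$
|p(s+\zeta)-p(s)|\le\big(e^{3n^2|\zeta|_\infty/r}-1\big)N.\tag{7}
$$

Below, $C$ depends only on $f$ and $C_0$. For a small constant $\gamma>0$, set

$$
\sigma=\gamma m^{-11},\qquad r=\gamma\sigma^4/m,\qquad\rho=r\sigma=\gamma^6m^{-56}.
$$

Note that $mr^5=\gamma\rho^4$. We assume $\delta\le\gamma\rho^4$ and derive a contradiction.

*Polynomial approximation.* Add $Cmr^5I$ to the fourth-order Taylor polynomial of $G(rs)$ at $s=0$. This gives a matrix polynomial $\Theta(s)\succ0$ on $\Omega$ with $\|\Theta(s)-G(rs)\|\le C\gamma\rho^4$.

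Let $d_j$ be its leading principal minors, with $d_0=1$. Cholesky elimination gives

$$
\Theta=\sum_{j=1}^m\frac{v_jv_j^T}{g_j},\qquad g_j=d_{j-1}d_j,
$$

where the entries of $v_j$ are $j\times j$ minors of $\Theta$. Thus $\deg v_j\le4m$ and $\deg g_j\le8m$.

*A point where the denominators vary slowly.* The polynomial

$$
\Pi(s)=\prod_{i=1}^3(1-s_i^2)\prod_{j=1}^md_j(s)
$$

is nonnegative on $\Omega$ and has degree at most $n=10m^2$. Let $s_0$ maximize it on $\Omega$. By (7), $\Pi$ has no zero in the complex polydisc of radius $r_0=1/(6n^2)$ about $s_0$. In particular, the real points of this polydisc lie in $\Omega$, and no $g_j$ vanishes in it.

Put $r_1=r_0/(16m)$, and factor $g_j$ along a complex line through $s_0$. On the polydisc of radius $r_1$, the ratio $g_j/g_j(s_0)$ is a product of at most $8m$ factors, each within $1/(16m)$ of 1. Hence

$$
\tfrac12\le|g_j/g_j(s_0)|\le2\tag{8}
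$$

there, and $g_j$ has a holomorphic square root that is positive at real points.

*An approximate SOS decomposition.* Take $H$ from the hypothesis, with $b=rs_0$ and the above $\rho$. Define the stacked vector

$$
p(s)=\rho^{-2}\Big(H^{1/2}v_j(s)\big/\sqrt{g_j(s)}\Big)_{j=1}^m.
$$

For real $s\in\Omega$, we have $|p(s)|^2=\rho^{-4}\operatorname{tr}(\Theta(s)H)$. Therefore

$$
\big|\,|p(s)|^2-f((s-s_0)/\sigma)\big|\le C\gamma.\tag{9}
$$

For small $\gamma$ we have $\sigma\le r_1$, so $|p|\le C(r_1/\sigma)^2$ on the real cube of half-width $r_1$ about $s_0$.

Replacing each $g_j(s)$ by $g_j(s_0)$ turns $p$ into a polynomial of degree at most $4m$. By (8), this changes its norm by a factor of at most $\sqrt2$. Applying (7), and then (8) again, gives $|p|\le C(r_1/\sigma)^2$ on the complex polydisc of radius $r_2=r_1/m^2$.

Let $p_2$ be the second-order Taylor polynomial of $p$ at $s_0$. The radii $r_1$ and $r_2$ are constant multiples of $m^{-5}$ and $m^{-7}$, and $\sigma\le r_2/2$ for small $\gamma$. For $|s-s_0|_\infty\le\sigma$, Cauchy's estimates give

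$$
|p(s)-p_2(s)|\le C(r_1/\sigma)^2(\sigma/r_2)^3\le Cm^{11}\sigma=C\gamma.
$$

Together with (9), this shows that $f(t)$ is within $C\gamma$, uniformly on $\Omega$, of the SOS quartic $|p_2(s_0+\sigma t)|^2$. For small $\gamma$ this is impossible, because the SOS cone is closed and does not contain $f$. Hence $\delta>\gamma\rho^4=\gamma^{25}m^{-224}$. ∎
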